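# Critical Line Search Exponents for the Iterates of a Sufficient Descent Polak-Ribière-Polyak Method on Convex Functions with Quadratic Growth

Claude

*Autonomous unpublished manuscript*

Sun and Liu obtained $\lim_{k\to\infty}\|\nabla f(x_k)\|=0$ for the sufficient descent Polak-Ribière-Polyak (SDPRP) method by raising the exponent in the backtracking test $f(x_k+\alpha d_k)\le f(x_k)-\mu\alpha^2\|d_k\|^p$ from $p=2$ to $p=4$. We ask what this change does to the iterates themselves. We consider $p\ge2$ and convex functions with a Lipschitz gradient, a compact solution set, and quadratic growth. The iterates converge on this whole class if and only if $p<4$ in dimension two, and if and only if $p<3$ in every higher dimension. Thus the quartic search loses a guarantee that the original search has. For $p=4$ we also give an explicit semialgebraic function of three variables in this class for which, from an open set of starting points, the cluster points fill a segment.

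## 1. Introduction

Consider the problem
$$\min f(x),\qquad x\in R^n, \tag{1}$$
where $f$ is smooth with gradient $g$. Among the variants of the Polak-Ribière-Polyak (PRP) method [1, 2], the SDPRP method of Zhang, Zhou, and Li [3] has the advantage of producing descent directions for arbitrary stepsizes. With $g_k=g(x_k)$, $y_k=g_{k+1}-g_k$, and $d_0=-g_0$, it reads
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k-\theta_{k+1}y_k, \tag{2}$$
where
$$\beta_{k+1}=\frac{g_{k+1}^\top y_k}{\|g_k\|^2},\qquad \theta_{k+1}=\frac{g_{k+1}^\top d_k}{\|g_k\|^2}. \tag{3}$$
These formulas give
$$g_k^\top d_k=-\|g_k\|^2. \tag{4}$$
We take $\alpha_k$ to be the largest $\alpha\in\{1,\rho,\rho^2,\ldots\}$ satisfying
$$f(x_k+\alpha d_k)\le f(x_k)-\mu\alpha^2\|d_k\|^p. \tag{5}$$

For a Lipschitz gradient and a bounded level set, Zhang et al. [3] proved $\liminf\|g_k\|=0$ with $p=2$. Sun and Liu [4] obtained the strong convergence $\lim\|g_k\|=0$ with two other searches. Their line search I is the standard Armijo rule, started from a step based on an estimate of the Lipschitz constant. Their line search II is (5) with $p=4$. It did worse in their experiments, and they left it for further study. Li and Zhou [5] proved strong convergence and a local linear rate under the standard Armijo condition.

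Strong convergence makes every cluster point stationary, but allows more than one. The general theorems on convergence of iterates [6, 7] require a decrease proportional to $\|g_k\|\|x_{k+1}-x_k\|$ or to $\|x_{k+1}-x_k\|^2$, which (5) does not enforce when $p>2$. On the negative side, Powell [8] made the PRP method with exact searches cycle on a nonconvex function. Bolte and Pauwels [9] constructed smooth convex functions on which several methods, including steepest descent with exact search, have nonconvergent iterates. Tao [10] recently gave a nonconvergent example for a splitting method. As far as we know, the question has not been studied for (5).

In this paper, we settle it for convex functions with a Lipschitz gradient, a compact solution set, and quadratic growth. For any fixed $p\ge2$, $\mu>0$, and $\rho\in(0,1)$, the iterates converge for all such functions and all starting points exactly when $p<p_n$, where
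$$p_1=\infty,\qquad p_2=4,\qquad p_n=3\quad(n\ge3). \tag{6}$$
The counterexamples satisfy all the hypotheses of [4]. The dimension matters for the following reason. In the plane, iterates that stall near a segment of minimizers jump back and forth across it, and motion along the segment is then unstable. In three dimensions they can circle the segment with $\beta_k\approx1$, so that the method preserves their velocity along it.

Section 2 gives the assumptions and basic estimates. Section 3 proves convergence for $p<p_n$, Section 4 constructs the counterexamples, and Section 5 contains closing remarks.

## 2. The SDPRP Method with Exponent $p$

Let $\Omega=\{x: f(x)\le f(x_0)\}$ and $f^*=\inf f$. Throughout, $c$ and $C$ are positive constants that do not depend on $k$ and may change from line to line. The symbol $\asymp$ means equality up to such constants.

*Assumption 1.* We use the following conditions.

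(A1) $f^*>-\infty$, and $g$ is $L$-Lipschitz on $R^n$.

(A2) $\|g(x)\|^2\ge c(f(x)-f^*)$ on $\Omega$.

(A3) $f$ is convex, its set $S$ of minimizers is nonempty and compact, and $f(x)-f^*\ge c\operatorname{dist}(x,S)^2$ on $\Omega$.

Condition (A2) is the Polyak-Łojasiewicz inequality; see [11]. Under (A1) and (A3), we have $f-f^*\le\|g\|\operatorname{dist}(\cdot,S)$ and $\|g\|\le L\operatorname{dist}(\cdot,S)$, so
$$\operatorname{dist}(x,S)\asymp\|g(x)\|\asymp(f(x)-f^*)^{1/2}\quad\text{on }\Omega. \tag{7}$$
In that case (A2) holds and $\Omega$ is bounded.

*Algorithm 2* (SDPRP method with exponent $p$).

*Step 0.* Choose $x_0\in R^n$, $p\ge2$, $\mu>0$, and $\rho\in(0,1)$. Put $k=0$.

*Step 1.* Stop if $g_k=0$.

*Step 2.* Obtain $d_k$ from (2) and (3), and $\alpha_k$ from (5).

*Step 3.* Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

Under (A2) a finite run ends at a minimizer, so we consider infinite runs. Put
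$$\Delta_k=f(x_k)-f^*,\qquad t_k=\|d_k\|/\|g_k\|.$$
Then $t_0=1$, and $t_k\ge1$ by (4).

**Lemma 3.** *Under (A1) and (A2), the search is well defined, $\|g_k\|^2\asymp\Delta_k$, and $\|g_{k+1}\|\le C\|g_k\|$. Moreover,*
$$\alpha_kt_k^2\ge\min\Big\{1,\frac{\rho}{L/2+\mu\|d_k\|^{p-2}}\Big\}, \tag{8}$$
$$t_{k+1}\le1+2t_k\frac{\|y_k\|}{\|g_k\|}, \tag{9}$$
$$\mu\|x_{k+1}-x_k\|^p\le\Delta_k-\Delta_{k+1}. \tag{10}$$

*Proof.* Condition (A1) gives $\|g_k\|^2\le2L\Delta_k$. Together with (A2) and $\Delta_{k+1}\le\Delta_k$, this proves the gradient estimates. It also gives
$$f(x_k+\alpha d_k)\le f(x_k)-\alpha\|g_k\|^2+L\alpha^2\|d_k\|^2/2.$$
Hence (5) holds whenever $\alpha t_k^2(L/2+\mu\|d_k\|^{p-2})\le1$, which proves (8). Inequality (9) follows from (2), (3), and the Cauchy-Schwarz inequality. Finally, (10) follows from (5), since $\alpha_k^p\le\alpha_k^2$. □

We often separate the last coordinate, writing
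$$x_k=(X_k,b_k),\qquad g_k=(G_k,w_k),\qquad d_k=(D_k,v_k).$$
Two terms cancel in the last component of (2), leaving
$$v_{k+1}=B_kv_k-w_{k+1}-\Theta_k(w_{k+1}-w_k), \tag{11}$$
where $B_k=G_{k+1}^\top(G_{k+1}-G_k)/\|g_k\|^2$ and $\Theta_k=G_{k+1}^\top D_k/\|g_k\|^2$.

## 3. Convergence of the Iterates

### 3.1. Arbitrary Dimension and $p<3$

Convexity is not needed in this subsection. We do not bound $t_k$ itself, but control its growth.

**Lemma 4.** *Under (A1) and (A2), one has $t_{k+1}\le C\alpha_kt_k^2$.*

*Proof.* Since $\|y_k\|\le C\|g_k\|$, (9) gives $\|d_{k+1}\|\le C\|d_k\|$. Next, $\mu\alpha_k^2\|d_k\|^p\le\Delta_k\le C\|g_k\|^2$, so
$$\|y_k\|\le L\alpha_k\|d_k\|\le C\|g_k\|\|d_k\|^{1-p/2}.$$
The gradients are bounded, so (9) also gives $\|d_{k+1}\|\le C+C\|d_k\|^{2-p/2}$.

If $p>2$, the last exponent is less than one. Using the first estimate when $\|d_k\|\le1$ and the second otherwise, we find that $\{d_k\}$ is bounded. Thus $\|d_k\|^{p-2}$ is bounded for every $p\ge2$, and (8) gives $\alpha_kt_k^2\ge c$. By (9), $t_{k+1}\le1+2L\alpha_kt_k^2\le C\alpha_kt_k^2$. □

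The next proof passes from a product to a sum, a device familiar from Powell's analysis of the BFGS method [12].

**Theorem 5.** *Suppose that (A1) and (A2) hold. Then, for $k\ge1$,*
$$\Delta_k\le\Delta_0e^{-ck}\quad(p=2),\qquad \Delta_k\le Ck^{-2/(p-2)}\quad(p>2). \tag{12}$$
*If $2\le p<3$, then $\sum_k\|x_{k+1}-x_k\|<\infty$, and $\{x_k\}$ converges to a minimizer.*

*Proof.* Lemma 4 gives $\prod_{j<k}\alpha_jt_j\ge C^{-k}t_k/t_0\ge C^{-k}$. By the arithmetic-geometric mean inequality, $\sum_{j<k}(\alpha_jt_j)^2\ge ck$. Also, (5) and $t_j\ge1$ imply
$$\Delta_j-\Delta_{j+1}\ge\mu(\alpha_jt_j)^2\|g_j\|^p\ge c(\alpha_jt_j)^2\Delta_j^{p/2}.$$
Therefore $\int_{\Delta_k}^{\Delta_0}z^{-p/2}\,dz\ge ck$, which is (12).

For $p=2$, the steps are summable by (10). For $p>2$, (10) and Hölder's inequality give
$$\sum_{m\le j<2m}\|x_{j+1}-x_j\|\le m^{1-1/p}(\Delta_m/\mu)^{1/p}\le Cm^{1-1/(p-2)}.$$
When $p<3$, these bounds are summable over $m=1,2,4,\ldots$. □

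### 3.2. The Plane and $p<4$

In this subsection (A1) and (A3) hold, and $\delta_k=\Delta_k^{1/2}$. Let $\Lambda_k$ be the set of points $x=x_k+\alpha d_k$ with $0\le\alpha\le1$ and $f(x)\le f(x_k)$. It is a segment containing $x_k$ and $x_{k+1}$.

**Lemma 6.** *For $x=x_k+\alpha d_k\in\Lambda_k$, one has*
$$\|g(x)-g_k\|^2\le2L\alpha\|g_k\|^2. \tag{13}$$
*Furthermore, $\|d_k\|\le C\delta_k^{2/p}$.*

*Proof.* A convex function with an $L$-Lipschitz gradient satisfies (see [13])
$$f(x)\ge f(z)+g(z)^\top(x-z)+\frac{\|g(x)-g(z)\|^2}{2L}. \tag{14}$$
Taking $z=x_k$ proves (13).

Convexity and (5) give $\mu\alpha_k^2\|d_k\|^p\le\alpha_k\|g_k\|^2$. Hence $\alpha_k^{1/2}\le\alpha_k^{1/p}\le C\|g_k\|^{2/p}/\|d_k\|$. By (9) and (13),
$$t_{k+1}\le1+C\|g_k\|^{2/p-1}\le C\|g_{k+1}\|^{2/p-1}.$$
Multiplying by $\|g_{k+1}\|$ finishes the proof. □

Now let $n=2$ and $p<4$, and fix $\eta$ with
$$1-2/p<\eta<1/2. \tag{15}$$
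Given $c_0\in(0,1/2]$, call $k$ *productive* if $\Delta_{k+1}\le(1-c_0)\Delta_k$. The numbers $\delta_k$ decrease geometrically along the productive indices, so Lemma 6 gives
$$\sum_{k\text{ productive}}\|d_k\|<\infty. \tag{16}$$

**Lemma 7.** *Let $K$ be a set of indices. For $k\in K$, let $e_k,n_k$ be an orthonormal basis such that $|e_k^\top g|\le C\delta_k^{1+\eta}$ on $\Lambda_k$. Then*
$$n_k^\top d_k=-(1+o(1))\,n_k^\top g_k\qquad(k\in K,\ k\to\infty).$$
*If $c_0$ is small enough, every large $k\in K$ with $(n_k^\top g_k)(n_k^\top g_{k+1})\ge0$ is productive.*

*Proof.* By Lemma 6 and (15), $(e_k^\top g(x))(e_k^\top d_k)=o(\delta_k^2)$ uniformly on $\Lambda_k$. Also $|n_k^\top g_k|=(1+o(1))\|g_k\|$. The first assertion now follows from (4), and so
$$g(x)^\top d_k=-(n_k^\top g(x))(n_k^\top g_k)+o(\delta_k^2)\quad\text{on }\Lambda_k. \tag{17}$$

Put $\bar\alpha=\min\{1,1/(32L)\}$. For large $k$, (13) and (17) give $g(x)^\top d_k\le-\|g_k\|^2/2$ at all points of $\Lambda_k$ with $\alpha\le\bar\alpha$. Hence $\Lambda_k$ cannot end before $\bar\alpha$, and
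$$f(x_k+\alpha d_k)\le f(x_k)-\alpha\|g_k\|^2/2\qquad(0\le\alpha\le\bar\alpha).$$
Since $\|d_k\|^p\le C\|g_k\|^2$, every $\alpha$ below a fixed constant passes (5). Thus $\alpha_k\ge c$.

If $\Delta_{k+1}\le\Delta_k/2$, then $k$ is productive. Otherwise $|n_k^\top g_{k+1}|\ge c\delta_k$. Convexity, (17), and the sign condition then give
$$\Delta_k-\Delta_{k+1}\ge-\alpha_kg_{k+1}^\top d_k\ge c\Delta_k.\qquad\square$$

**Theorem 8.** *Suppose that (A1) and (A3) hold. If $n=1$, or if $n=2$ and $2\le p<4$, then $\{x_k\}$ converges to a minimizer.*

*Proof.* The iterates are bounded and lie outside $S$. By (12), their cluster points lie on $\partial S$. By (10), the steps tend to zero. This settles $n=1$, where $\partial S$ has at most two points. Let $n=2$, and suppose that there are two distinct cluster points.

*Case 1: $S$ is a segment.* Place $S$ on the $b$-axis, with unit direction $e$. Choose a closed interval $I$ of positive length strictly between the two cluster points, and put $K=\{k:b_k\in I\}$.

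There is a fixed $\ell>0$ such that, for large $k\in K$ and $x\in\Lambda_k$, the projection $z$ of $x$ onto $S$ satisfies $z\pm\ell e\in S$. Convexity gives $g(x)^\top(z\pm\ell e-x)\le0$, so $|e^\top g(x)|\le C\delta_k^2$ by (7). Lemma 7 applies and shows that $\Theta_k$ is bounded. Thus (11) becomes
$$v_{k+1}=\frac{G_{k+1}(G_{k+1}-G_k)}{\|g_k\|^2}\,v_k+O(\Delta_k).$$

Put $m_k=\delta_k|v_k|/\|g_k\|\asymp|v_k|$. If a large $k\in K$ is not productive, then $G_kG_{k+1}<0$ and $\Delta_{k+1}>\Delta_k/2$. Hence
$$|G_{k+1}|=(1+o(1))\|g_{k+1}\|\ge c_1\|g_k\|,$$
with $c_1>0$ independent of $c_0$. It follows that
$$m_{k+1}\ge\sqrt{1-c_0}\,(1+c_1-o(1))\,m_k-C\Delta_k.$$
Choosing $c_0$ small, we obtain
$$c\,m_k\le m_{k+1}-m_k+C\Delta_k. \tag{18}$$
For productive $k$, (18) holds after $C\|d_k\|$ is added to its right side.

Sum these inequalities over a run of consecutive indices in $K$. We have $m_k\to0$ and (16), while $\sum\Delta_k<\infty$ by (12) and $p<4$. Thus $\sum|v_k|$ over the run tends to zero as its first index tends to infinity. But $b_k$ crosses $I$ infinitely often, with increments at most $|v_k|\to0$. This is a contradiction.

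*Case 2: $S$ contains a disc of center $z_0$ and radius $R>0$.* Let $P(\sigma)$ be the periodic arclength parametrization of $\partial S$. For $x\notin S$, let $P(\sigma(x))$ be the projection of $x$ onto $S$. The map $\sigma$ is Lipschitz, because projection is nonexpansive and chords of $\partial S$ are comparable to their shorter arcs. Hence the shorter arc $I_k$ from $\sigma(x_k)$ to $\sigma(x_{k+1})$ has length at most $C\|d_k\|$.

For large $j$, put $\delta=2^{-j}$ and $\ell=\delta^{1-\eta}$. Let $A_j$ be the set of $\sigma$ for which the tangent of $\partial S$ turns by more than $\delta^\eta$ on $[\sigma-3\ell,\sigma+3\ell]$. The total turning is $2\pi$, so Fubini's theorem gives $|A_j|\le12\pi\delta^{1-2\eta}$. By (15), $\sum_j|A_j|<\infty$.

Consider $k$ with $\delta/2<\delta_k\le\delta$ and $I_k\not\subset A_j$. By (15), $\|d_k\|=o(\ell)$. Therefore the tangent turns by at most $\delta^\eta$ within distance $2\ell$ of $\sigma(x_k)$. Let $e_k$ be a one-sided unit tangent at $\sigma(x_k)$. For $x\in\Lambda_k\setminus S$,
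$$P(\sigma(x)\pm\ell)-x=\pm\ell e_k+O(\delta).$$
Both vectors have nonpositive inner product with $g(x)$, so $|e_k^\top g(x)|\le C\delta^\eta\|g(x)\|$. On $S$ the gradient vanishes, so Lemma 7 applies to these indices.

Convexity also gives $g(x)^\top(x-z_0)\ge R\|g(x)\|$. Applying this at $x_k$ and $x_{k+1}$ shows that, for large $k$, both $n_k^\top g_k$ and $n_k^\top g_{k+1}$ have the sign of $n_k^\top(x_k-z_0)$. Thus $k$ is productive.

Each $j$ corresponds to finitely many $k$. By (16) and the Borel-Cantelli lemma, almost every $\sigma$ therefore lies in only finitely many $I_k$. However, each passage between small neighborhoods of the two cluster points covers one of two fixed arcs of positive length. One of these arcs is covered infinitely often, a contradiction. □

## 4. Nonconvergence of the Iterates

All our examples use unit steps. The first lemma removes the role of the parameters.

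**Lemma 9.** *Suppose that (2), with $\alpha_k=1$, generates bounded directions and satisfies $f(x_k)-f(x_{k+1})\ge c\|d_k\|^q$ for some $q>2$. Let $p\ge q$, $\mu>0$, and $\rho\in(0,1)$. For small $\ell>0$, Algorithm 2 applied to $\ell^2f(x/\ell)$ from $\ell x_0$ generates $\{\ell x_k\}$.*

*Proof.* The scaling multiplies gradients and directions by $\ell$ and leaves (3) unchanged. The unit step passes (5) once $c\ell^2\|d_k\|^q\ge\mu\ell^p\|d_k\|^p$ for all $k$, which holds for small $\ell$. □

We next fix a norm $N$ for the variable $X$. If $n=2$, let $N(X)=|X|$. If $n=3$, identify $X$ with a complex number, and let the unit ball of $N$ consist of the points within distance $1/2$ of the square $[-1/2,1/2]^2$. Away from zero, $N$ is $C^1$ and piecewise smooth, with second derivatives $O(1/\|X\|)$. In both cases $\|X\|\le2N(X)$.

A *profile* is a function $\Phi$ on $[0,\infty)$ such that $\Phi(0)=\Phi'(0)=0$ and all difference quotients of $\Phi'$ lie in $[1/2,2]$. For a profile, $F=\Phi\circ N$ is convex, has a Lipschitz gradient, and satisfies $F\ge N^2/4$. We write
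$$s_k=N(X_k),\qquad a_k=\Phi'(s_k),\qquad \varphi_k=w_k(w_k+v_k)/a_k^2.$$

Formulas (2)–(4) make sense for any nonzero vectors $g_k$. As in [8, 9], we may therefore construct a trajectory first and an objective afterwards. We take $G_k=\nabla F(X_k)$ and choose the numbers $w_k$. The conjugation step in the following proof comes from smooth convex interpolation [13].

**Lemma 10.** *Let $1\ge s_0>s_1>\cdots\to0$, let $\|\nabla F(X_k)\|=a_k$, and let $v_k=b_{k+1}-b_k$. Suppose that*
$$|b_k|\le\omega,\quad |w_k|\le\omega s_k^2,\quad |v_k|\le\omega\frac{s_k-s_{k+1}}{s_k},\quad |w_{k+1}-w_k|\le\omega s_k(s_k-s_{k+1}). \tag{19}$$
*If $\omega$ is small enough, depending only on $F$, there is a function $f$ satisfying (A1) and (A3) such that $\nabla f(x_k)=(\nabla F(X_k),w_k)$ and*
$$f(x_k)-f(x_{k+1})=F(X_k)-F(X_{k+1})-w_kv_k. \tag{20}$$

*Proof.* Put $E_k=-\sum_{l\ge k}w_lv_l$ and $f_k=F(X_k)+E_k$. Then $|E_k|\le\omega^2s_k^2$. Enlarge the family $(x_k,g_k,f_k)$ by all points of $S=\{0\}\times[-\omega,\omega]$, with zero gradient and $s=E=f=0$.

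For two members $j,k$ of the family, let $R_{jk}=E_k-E_j-w_j(b_k-b_j)$, and let $s^+\ge s^-$ be the numbers $s_j,s_k$. If $s^->s^+/2$, then $R_{jk}=\pm\sum_l(w_l-w_j)v_l$, summed over $\min(j,k)\le l<\max(j,k)$. In this case (19) gives $|R_{jk}|\le2\omega^2(s^+-s^-)^2$. Otherwise, we use the direct bound $|R_{jk}|\le4\omega^2(s^+)^2$. In both cases,
$$|R_{jk}|\le16\omega^2(s_j-s_k)^2.$$

Moreover, $|w_j-w_k|\le|s_j-s_k|\le2\|G_j-G_k\|$. Adding $R_{jk}$ to inequality (14) for $F$, we find for small $\omega$ a constant $\gamma\in(0,1/90]$ such that
$$f_k\ge f_j+g_j^\top(x_k-x_j)+\frac\gamma2\|g_k-g_j\|^2\quad\text{for all }j,k. \tag{21}$$

Define
$$H(z)=\sup_k\Big\{z^\top x_k-f_k+\frac\gamma2\|z-g_k\|^2\Big\}.$$
Since $f_k\ge s_k^2/5$, $\|X_k\|\le2s_k$, and $\|g_k\|\le3s_k$, we have
$$H(z)\le\max_{x\in S}z^\top x+11\|z\|^2. \tag{22}$$
The function $H$ is $\gamma$-strongly convex, so its conjugate $f=H^*$ is convex with a $1/\gamma$-Lipschitz gradient.

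By (21), the supremum defining $H(g_j)$ is attained at $j$. Hence $x_j\in\partial H(g_j)$, which gives $\nabla f(x_j)=g_j$ and $f(x_j)=f_j$. In particular, (20) holds and $f=0$ on $S$. Conjugating (22) gives $f\ge\operatorname{dist}(\cdot,S)^2/44$, which proves (A3). □

In the rest of this section, the constants in $O(\cdot)$ are absolute. We choose a small $h>0$ first and a small $\omega>0$ afterwards.

### 4.1. The Plane and $p\ge4$

**Theorem 11.** *For every $p\ge4$, $\mu>0$, and $\rho\in(0,1)$, there are a function on $R^2$ satisfying (A1) and (A3) and a starting point for which the iterates of Algorithm 2 do not converge.*

*Proof.* Take a profile with $\Phi'(s)=2s-s^3$ on $[0,h]$. Start with $X_0=h$ and $b_0=w_0=v_0=0$. If $X_k=(-1)^ks_k$, then (4) forces $D_k=-(-1)^ka_k(1+\varphi_k)$. A unit step gives $X_{k+1}=(-1)^{k+1}s_{k+1}$ with
$$s_{k+1}=a_k(1+\varphi_k)-s_k,$$
provided that this number is positive. In (11) we then have
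$$B_k=\frac{a_{k+1}(a_{k+1}+a_k)}{a_k^2+w_k^2},\qquad \Theta_k=\frac{a_ka_{k+1}(1+\varphi_k)}{a_k^2+w_k^2}.$$
We prescribe
$$v_k=\omega s_k^2\sin T_k,\qquad T_k=\sum_{j<k}s_j^2,$$
and solve the linear equation (11) for $w_{k+1}$.

We claim that $|w_k-v_k|\le M\omega s_k^4$ for an absolute constant $M$. Assume this at $k$, with $Mh^2\le1$. Then $|w_k|\le2\omega s_k^2$ and $\varphi_k=O(\omega^2s_k^2)$, so
$$s_k^3/2\le s_k-s_{k+1}\le2s_k^3. \tag{23}$$
Consequently $s_{k+1}>0$, $B_k=2+O(s_k^2)$, $\Theta_k=1+O(s_k^2)$, and $v_{k+1}-v_k=O(\omega s_k^4)$. Equation (11) becomes
$$(1+\Theta_k)(w_{k+1}-v_{k+1})=\Theta_k(w_k-v_k)+O(\omega s_k^4).$$
Thus $|w_{k+1}-v_{k+1}|\le(2M/3+C)\omega s_k^4$, with $C$ independent of $M$. The claim follows with $M=6C$ and $h$ small.

By (23), $s_k\to0$, $T_k\to\infty$, and $\sum s_k^4\le2h^2$. Since
$$v_k=\omega(\cos T_k-\cos T_{k+1})+O(\omega s_k^4),$$
the sequence $b_k+\omega\cos T_k$ converges and is $O(\omega)$. The increments of $T_k$ tend to zero, so $b_k$ is $O(\omega)$ and does not converge.

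We also have $w_{k+1}-w_k=O(\omega s_k^4)$. Hence (19) holds with an absolute multiple of $\omega$, and Lemma 10 supplies an objective. By (20) and (23), each step decreases it by at least $s_k^4/2$, while $\|d_k\|\le3s_k$. Lemma 9 with $q=4$ completes the proof. □

### 4.2. Three Dimensions and $p\ge3$

We now make $X_k$ turn through approximately a right angle at each step. If $X_k=i^ks_k(1+iu_k)$ with $|u_k|<1/2$, then $X_k$ lies on a flat side of its level curve. By this fact and (4),
$$G_k=i^ka_k,\qquad D_k=i^ka_k(-1-\varphi_k+i\tau_k)$$
for some real $\tau_k$. Put $\lambda_k=a_k/s_k$. A unit step gives
$$r_k:=\frac{s_{k+1}}{s_k}=u_k+\lambda_k\tau_k,\qquad u_{k+1}=\frac{\lambda_k(1+\varphi_k)-1}{r_k}, \tag{24}$$
provided that these expressions satisfy $r_k>0$ and $|u_{k+1}|<1/2$. Then (2) and (3) give
$$\begin{gathered}\beta_{k+1}=\frac{a_{k+1}^2+w_{k+1}(w_{k+1}-w_k)}{a_k^2+w_k^2},\qquad \theta_{k+1}=\frac{a_ka_{k+1}\tau_k+w_{k+1}v_k}{a_k^2+w_k^2},\\ \tau_{k+1}=\frac{a_k}{a_{k+1}}\big(\beta_{k+1}(1+\varphi_k)-\theta_{k+1}\big).\end{gathered} \tag{25}$$

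When $w_k\equiv0$ and $\lambda_k\equiv\lambda$, the pair $(u_k,\tau_k)$ evolves by the map
$$\Psi_\lambda(u,\tau)=\Big(\frac{\lambda-1}{u+\lambda\tau},\ u+(\lambda-1)\tau\Big).$$
For $1<\lambda<2$, this map has the fixed point
$$\zeta(\lambda)=r(\lambda)\Big(1-\frac\lambda2,\ \frac12\Big),\qquad r(\lambda)=\sqrt{\frac{2(\lambda-1)}{2-\lambda}},$$
at which $u+\lambda\tau=r(\lambda)$. At $\lambda=4/3$ we have $r=1$, $r'=9/4$, and $\zeta=(1/3,1/2)$. The Jacobian there is
$$J=\begin{pmatrix}-1/3&-4/9\\ 1&1/3\end{pmatrix},\qquad J^2=-\tfrac13I.$$
The matrix $J$ multiplies the norm $\|z\|_*=\|z\|+\sqrt3\|Jz\|$ by $1/\sqrt3$. Hence, for $\lambda$ near $4/3$, the map $\Psi_\lambda$ is $2/3$-Lipschitz in this norm on a fixed ball about $(1/3,1/2)$.

Let $\nu\in\{1,2\}$, and set
$$\Phi'(s)=(4/3-s^\nu)s\qquad(0\le s\le h). \tag{26}$$
Call $k$ *regular* if $0<s_k\le h$ and $\|(u_k,\tau_k)-\zeta(\lambda_k)\|_*\le\kappa s_k^\nu$. Measure the effect of the third coordinate by
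$$\varepsilon_k=(|w_k|+|w_{k+1}|)(|w_k|+|w_{k+1}|+|v_k|)/s_k^2.$$

**Lemma 12.** *There is $\kappa>0$ such that the following holds for all small $h$. If $k$ is regular, then*
$$2s_k^\nu\le1-(u_k+\lambda_k\tau_k)\le3s_k^\nu. \tag{27}$$
*If also $\varepsilon_k\le\kappa^2s_k^\nu$, then (24) and (25) apply, $k+1$ is regular, and*
$$B_k=\frac{a_{k+1}^2}{a_k^2+w_k^2},\qquad \frac{a_{k+1}}{a_k}=r_k+O(s_k^{2\nu}),\qquad \Theta_k=\frac12+O(s_k^\nu), \tag{28}$$
$$F(X_k)-F(X_{k+1})\ge2s_k^{2+\nu},\qquad\|D_k\|\le2s_k. \tag{29}$$

*Proof.* Write $s=s_k$. Regularity gives
$$u_k+\lambda_k\tau_k=1-\tfrac94s^\nu+O(\kappa s^\nu+s^{2\nu}),$$
which proves (27). Since $\varphi_k=O(\varepsilon_k)$, the expression for $u_{k+1}$ is close to $1/3$. Thus (24) and (25) apply.

By (27), $\lambda_{k+1}-\lambda_k=O(s^{2\nu})$. This gives (28), because $G_{k+1}\perp G_k$ and $G_{k+1}^\top D_k=a_ka_{k+1}\tau_k$. It also gives
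$$(u_{k+1},\tau_{k+1})=\Psi_{\lambda_k}(u_k,\tau_k)+O(\varepsilon_k+s^{2\nu}).$$
Consequently,
$$\|(u_{k+1},\tau_{k+1})-\zeta(\lambda_{k+1})\|_*\le\tfrac23\kappa s^\nu+O(\kappa^2s^\nu+s^{2\nu})\le\kappa s_{k+1}^\nu$$
if first $\kappa$ and then $h$ are small. Finally, (29) follows from $\Phi(s_k)-\Phi(s_{k+1})\ge a_{k+1}(s_k-s_{k+1})$ and from the formula for $D_k$. □

We must also reach a regular index from $d_0=-g_0$. Put $\bar\lambda=4/3-h^\nu$ and $(\bar u,\bar\tau)=\zeta(\bar\lambda)$, and define
$$\bar a=\bar\lambda h/\bar\tau,\qquad \bar s=\bar a-\bar uh,\qquad \bar X=\bar s+ih. \tag{30}$$
Extend $\Phi'$ continuously and affinely to $[h,\infty)$ so that $\Phi'(\bar s)=\bar a$. As $h\to0$, we have $\bar a/h\to8/3$ and $\bar s/h\to7/3$. The new slope tends to $1$, so $\Phi$ is a profile.

If $X_0=\bar X$ and $w_0=w_1=0$, then $u_0=h/\bar s<1/2$ and $\tau_0=0$. Equations (24) and (25) give $s_1=h$ and $(u_1,\tau_1)=\zeta(\bar\lambda)$ exactly. Thus index $1$ is regular.

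**Theorem 13.** *For every $p\ge3$, $\mu>0$, and $\rho\in(0,1)$, there are a function on $R^3$ satisfying (A1) and (A3) and a starting point for which the iterates of Algorithm 2 do not converge.*

*Proof.* Take $\nu=1$ and $x_0=(\bar X,0)$. Put $w_k=\omega s_k^2W_k$, with $W_0=W_1=0$. For $k\ge1$, let $W_{k+1}$ be the point of $[-1,1]$ nearest to $W_k+\chi_ks_k$. Here $\chi_k=1$ until $b_k\le-\omega$, then $\chi_k=-1$ until $b_k\ge\omega$, and so on alternately.

Write $v_k=\omega s_kV_k$, so that $V_0=V_1=0$. Suppose that $k$ is regular and $|V_k|\le1$. Then $\varphi_k=O(\omega^2s_k)$, so (24) applies and $s_{k+1}<s_k$. Hence $\varepsilon_k\le6\omega^2s_k$, and Lemma 12 shows that $k+1$ is regular. Moreover, $|w_{k+1}-w_k|\le7\omega s_k^3$. By (11), (27), and (28),
$$V_{k+1}=(1-c_ks_k)V_k-s_kW_k+O(s_k^2),\qquad2\le c_k\le3. \tag{31}$$
In particular, $|V_{k+1}|\le1$. These facts therefore hold for all $k\ge1$, and (27) gives $s_k\to0$ and $\sum s_k=\infty$.

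Assign to step $k$ the duration $s_k$, and consider a phase with $\chi_k=1$. Unless the phase ends earlier, $W_k$ reaches $1$ within time $2+h$. From then on, (31) shows that $V_k$ decreases by at least $s_k/3$ per step while $V_k\ge-1/6$. It also shows that $V_k\le-1/6$ persists once reached. So after a further time of at most $7/2+h$, each step decreases $b_k$ by at least $\omega s_k/6$. The phase therefore ends.

The phase starts with $b_k\le\omega(1+h)$, and the speed of $b_k$ is at most $\omega$. Hence $|b_k|\le8\omega$ throughout. The phases with $\chi_k=-1$ are symmetric. Thus $b_k\le-\omega$ and $b_k\ge\omega$ both occur infinitely often.

Conditions (19) hold with $8\omega$ in place of $\omega$, so Lemma 10 supplies an objective. The first step decreases it strictly. For $k\ge1$, (20) and (29) give a decrease of at least $s_k^3$, while $\|d_k\|\le3s_k$. Lemma 9 with $q=3$ completes the proof. □

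### 4.3. An Explicit Example for Line Search II

The preceding objectives were fitted to single trajectories. For the quartic search, the stability in Lemma 12 gives failure on an open set. Let $\Phi$ be the piecewise polynomial profile defined by (26) and (30) with $\nu=2$, and put
$$f(X,b)=\Phi(N(X))+\tfrac23\max\{|b|-1,0\}^2. \tag{32}$$
This function is convex and semialgebraic. It satisfies (A1) and (A3) with $S=\{0\}\times[-1,1]$.

**Theorem 14.** *Let $p\ge4$, $\mu>0$, and $\rho\in(0,1)$. For small $h$ and $\ell$, apply Algorithm 2 to $\ell^2f(x/\ell)$, with $f$ given by (32). There is a nonempty open set of starting points from which every unit step is accepted, $\Delta_k\asymp1/k$, and the set of cluster points is the entire segment $\ell S$.*

*Proof.* We first follow the unit steps on $f$. Take $x_0$ close to $(\bar X,1)$, with $\operatorname{Im}X_0<h$ and $b_0>1$. Then $s_1=\operatorname{Im}X_0<h$, and index $1$ is regular by continuity. Also $b_1=1-(b_0-1)/3$, $w_1=0$, and $v_1=-B_0w_0<0$.

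Call $k$ *free* if it is regular, $|b_k|\le1$, and $0<|v_k|\le\omega a_k^2$. Index $1$ is free when $x_0$ is close enough to $(\bar X,1)$.

If $k$ is free and $|b_{k+1}|\le1$, then $w_k=w_{k+1}=0$. By Lemma 12 and (11), index $k+1$ is free and
$$v_{k+1}/a_{k+1}^2=v_k/a_k^2.$$
This cannot continue forever, since (27) would give $\sum a_k^2=\infty$ and $b_k$ would be unbounded. We therefore reach a free index $k$ with $|b_{k+1}|>1$. By symmetry, assume that $b_{k+1}>1$.

Put $\pi_j=(b_{k+j}-1)/v_k$ and $z_j=v_{k+j}/v_k$. Then $\pi_0\le0$, $z_0=1$, and $\xi:=\pi_1\in(0,1]$. With $\pi^+=\max\{\pi,0\}$, the next four steps obey
$$\pi_{j+1}=\pi_j+z_j,\qquad z_{j+1}=B_{k+j}z_j-\tfrac43\big((1+\Theta_{k+j})\pi_{j+1}^+-\Theta_{k+j}\pi_j^+\big).$$
By induction over these steps, $\pi_j$ and $z_j$ are $O(1)$, and $\varepsilon_{k+j}=O(\omega^2s_{k+j}^2)$. Thus Lemma 12 applies at each step, with $B_{k+j}=1+O(h^2)$ and $\Theta_{k+j}=1/2+O(h^2)$.

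For the exact values $B=1$ and $\Theta=1/2$, the recursion gives the following.

| $j$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\pi_j$ | $\xi$ | $1-\xi$ | $-\xi/3$ | $-(1+\xi)/3$ |
| $z_j$ | $1-2\xi$ | $-1+2\xi/3$ | $-1/3$ | $-1/3$ |

The recursion is Lipschitz on bounded sets, so the true values differ from these by $O(h^2)$, uniformly in $\xi$. Hence $k+4$ is free, and the velocity has changed sign.

Repeating the argument, we see that $b_k$ travels between $-1$ and $1$ infinitely often. By (27), $s_k^2\asymp1/k$. Therefore $X_k\to0$ and $v_k\to0$, and the cluster set is $S$.

For $k\ge1$, the second term of (32) at $x_k$ is $O(\omega^2s_k^4)$. Thus $\Delta_k\asymp s_k^2\asymp1/k$, and (29) gives $f(x_k)-f(x_{k+1})\ge s_k^4$ and $\|d_k\|\le3s_k$. The decrease in the first step is bounded away from zero near $(\bar X,1)$. Lemma 9 with $q=4$ now applies, with one value of $\ell$ for all these starting points. □

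**Corollary 15.** *Fix $n\ge1$, $p\ge2$, $\mu>0$, and $\rho\in(0,1)$. The iterates of Algorithm 2 converge for every function and starting point satisfying (A1) and (A3) if and only if $p<p_n$, with $p_n$ given by (6).*

*Proof.* Combine Theorems 5, 8, 11, and 13. For $n>3$, add the squares of the remaining variables to the function of Theorem 13, and start those variables at zero. □

## 5. Conclusion

We have determined the exponents in (5) for which the SDPRP iterates converge on all convex functions with a Lipschitz gradient, a compact solution set, and quadratic growth. The original exponent $2$ of [3] is below the threshold in every dimension. The exponent $4$ of [4] is below it only in dimension one.

The two searches of [4] therefore behave differently, although both give strong convergence. For line search I, the stepsizes are bounded below [4, Lemma 7] and the steps are $O(\|g_k\|)$. Under (A1) and (A2), its function values converge linearly and its iterates converge. Our counterexamples have Lipschitz gradients, and we leave open whether the thresholds change for twice continuously differentiable objectives.
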